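# A single-separation proof of the strong CHIP characterization of constrained best approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex subset of a real Hilbert space $X$, let $S$ be a closed convex cone in a Banach space $Y$, and let $g:X\to Y$ be continuous and $S$-convex. Jeyakumar and Mohebi proved that the strong conical hull intersection property (CHIP) holds exactly when every best approximation from the non-empty set
$$K:=C\cap\{y\in X:-g(y)\in S\}$$
is a best approximation from $C$ after a perturbation by a suitable limit of $\varepsilon$-subgradients. We give a short proof of this theorem. Separating a flat disc from the epigraph of $g$ produces the multiplier, the $\varepsilon$-subgradient and the error estimates together, so no calculus of conjugates or subdifferentials is needed. The same separation proves their limiting dual condition without the strong CHIP. In both results, weakly convergent nets can be replaced by norm convergent sequences.

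*MSC:* 41A65; 41A29; 90C30

*Keywords:* Strong CHIP; Constrained best approximation; $\varepsilon$-subgradients; Separation of convex sets

## 1. Introduction

Best approximation from an intersection $K=C\cap D$ in a Hilbert space can often be reduced to best approximation from $C$, at the price of replacing the given point $x$ by a perturbation $x-l$. For linear constraints, Deutsch, Li and Ward [3,4] identified the strong CHIP as the exact condition for this reduction. Jeyakumar and Mohebi [7, Theorem 3.1 and Lemma 3.1] extended the result to $D=\{y:-g(y)\in S\}$, where $S$ is a closed convex cone in a Banach space and $g$ is continuous and $S$-convex. They need no further regularity, because they allow $l$ to be a limit of $\varepsilon$-subgradients. A finite-dimensional variant for nonconvex constraint functions, under a constraint qualification, is given in [9].

First, we reprove the theorem of Jeyakumar and Mohebi under its original hypotheses. Its difficulty lies in showing that every normal to $D$ is a limit of $\varepsilon$-subgradients. The proof in [7] quotes the formula
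$$\operatorname{Epi}\sigma_D=w^*\text{-cl}\bigcup_{\lambda\in S^\oplus}\operatorname{Epi}(\lambda g)^* \tag{1.1}$$
for the support function of $D$ (see, e.g., [6]). It then expresses each conjugate epigraph through $\varepsilon$-subdifferentials, extracts a net from the closure, and shows that the error terms tend to zero. We replace these steps, including the proof of (1.1), by one separation of two explicit sets. The only results we use without proof are the strict separation theorem and the weak compactness of closed bounded convex sets in a Hilbert space.

Second, we deduce from the same lemma the dual characterization of best approximation that holds without the strong CHIP [7, Theorem 4.1].

The contribution is the proof, since limiting multiplier rules and normal cone formulas are known in considerable generality [1,2,5,6]. In particular, norm convergence in reflexive spaces occurs in the work of Boţ, Csetnek and Wanka [1], who use conjugates of perturbation functions, and in that of Hantoute and Svensson [5] on sublevel sets. Our argument combines two classical ideas. One is to find Lagrange multipliers by separation in a product space [8, Chapter 8]. The other, familiar from a lemma of Phelps [10], is that a functional which is small on the kernel of another is close to a multiple of it.

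Section 2 sets out the notation and two textbook facts. Section 3 contains the separation argument and the main theorem. Section 4 treats the case without the strong CHIP and ends with an example.

## 2. Preliminaries

All spaces are real. Unless stated otherwise, $X$ is a Hilbert space identified with its dual, so its weak and weak\* topologies agree. Let $Y$ be a Banach space and $S\subset Y$ a non-empty closed convex cone, possibly with empty interior. Put
$$S^\oplus:=\{\lambda\in Y^*:\lambda(s)\ge0\ \ \forall s\in S\}.$$
The map $g:X\to Y$ is continuous and $S$-convex, that is,
$$tg(y)+(1-t)g(y')-g(ty+(1-t)y')\in S\qquad(y,y'\in X,\ 0\le t\le1).$$
We write $\lambda g$ for $\lambda\circ g$. Given a closed convex set $C\subset X$, define
$$D:=\{y\in X:-g(y)\in S\},\qquad K:=C\cap D,$$
and assume that $K\ne\emptyset$.

For a closed convex set $W\subset X$ and $x_0\in W$, let $P_W$ be the metric projection onto $W$, and let
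$$(W-x_0)^\ominus:=\{u\in X:\langle u,y-x_0\rangle\le0\ \ \forall y\in W\}$$
be the normal cone at $x_0$. The indicator function $\delta_W$ equals $0$ on $W$ and $+\infty$ elsewhere. If $f$ is convex and finite at $x_0$, and $\varepsilon\ge0$, then
$$\partial_\varepsilon f(x_0):=\{v\in X:\langle v,y-x_0\rangle\le f(y)-f(x_0)+\varepsilon\ \ \forall y\in X\}.$$
Of the epigraph of the conjugate function we need only the definition:
$$\operatorname{Epi}f^*:=\{(v,r)\in X\times\mathbb R:\langle v,y\rangle\le f(y)+r\ \ \forall y\in X\}.$$

The separation theorem is used in the following form (see [11, Theorems 3.4(b) and 3.12]).

**Lemma 2.1.** *Let $G$ and $B$ be disjoint non-empty convex subsets of a normed space, with $G$ closed and $B$ weakly compact. Then $\sup_G\varphi<\inf_B\varphi$ for some continuous linear functional $\varphi$.*

We also recall the usual criterion for best approximation.

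**Lemma 2.2.** *Let $W\subset X$ be closed and convex, $x\in X$ and $x_0\in W$. Then $x_0=P_W(x)$ if and only if $x-x_0\in(W-x_0)^\ominus$.*

**Proof.** By convexity, $x_0=P_W(x)$ if and only if
$$\|x-x_0-t(y-x_0)\|^2-\|x-x_0\|^2=t^2\|y-x_0\|^2-2t\langle x-x_0,y-x_0\rangle$$
is non-negative for all $y\in W$ and $0<t\le1$. This holds exactly when $\langle x-x_0,y-x_0\rangle\le0$ for all $y\in W$. $\square$

## 3. The asymptotic perturbation property

We first recall the two notions that the main theorem connects.

**Definition 3.1** ([3]). The pair $\{C,D\}$ has the *strong CHIP at* $x_0\in K$ if
$$(K-x_0)^\ominus=(C-x_0)^\ominus+(D-x_0)^\ominus .$$

As in [7], the admissible perturbations at $x_0\in D$ form the set
$$\widetilde M(x_0):=\{l\in X:(l,\langle l,x_0\rangle)\in w^*\text{-cl}\,E\},\qquad\text{where } E:=\bigcup_{\lambda\in S^\oplus}\operatorname{Epi}(\lambda g)^*.$$

The following lemma is the one substantial step of the proof.

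**Lemma 3.1.** *Let $Z$ be a Banach space, let $G\subset X\times Z$ be closed and convex, and put $W:=\{y\in X:(y,0)\in G\}$. If $x_0\in W$, $u\in(W-x_0)^\ominus$ and $\varepsilon>0$, then there are $v\in X$ and $\lambda\in Z^*$ such that*
$$\|v-u\|\le\varepsilon\qquad\text{and}\qquad\langle v,y-x_0\rangle\le\lambda(z)+\varepsilon\quad\forall(y,z)\in G. \tag{3.1}$$

**Proof.** If $u=0$, take $v=0$ and $\lambda=0$. Otherwise consider the disc
$$B:=\Big\{x_0+\frac{\varepsilon u}{\|u\|^2}+h:\ h\perp u,\ \|h\|\le1\Big\}.$$
It is closed, bounded and convex, hence weakly compact. It misses $W$, because $\langle u,y-x_0\rangle=\varepsilon>0$ for $y\in B$. By Lemma 2.1, some functional $(y,z)\mapsto\langle v,y\rangle-\lambda(z)$ strictly separates $G$ from $B\times\{0\}$. Write $v=tu+p$ with $p\perp u$. Since $(x_0,0)\in G$, we obtain
$$0\le\sup_{(y,z)\in G}\big[\langle v,y-x_0\rangle-\lambda(z)\big]<\inf_{y\in B}\langle v,y-x_0\rangle=t\varepsilon-\|p\|. \tag{3.2}$$
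Thus $t>0$, and after dividing $(v,\lambda)$ by $t$ we may assume that $t=1$. Then $p=v-u$, and (3.2) gives both inequalities in (3.1). $\square$

Applied to the epigraph of $g$, the lemma identifies $\widetilde M(x_0)$ with the normal cone to $D$ and describes it by $\varepsilon$-subgradients.

**Proposition 3.1.** *For $x_0\in D$ and $l\in X$, the following are equivalent:*

(a) $l\in(D-x_0)^\ominus$.

(b) *For each $n\ge1$ there are $\lambda_n\in S^\oplus$ and $v_n\in\partial_{1/n}(\lambda_ng)(x_0)$ with $\|v_n-l\|\le1/n$ and $|(\lambda_ng)(x_0)|\le1/n$.*

(c) *There are nets $\lambda_\alpha\in S^\oplus$, $\varepsilon_\alpha\ge0$ and $v_\alpha\in\partial_{\varepsilon_\alpha}(\lambda_\alpha g)(x_0)$ with $v_\alpha\to l$ weakly, $\varepsilon_\alpha\to0$ and $(\lambda_\alpha g)(x_0)\to0$.*

(d) $l\in\widetilde M(x_0)$.

**Proof.** (a) $\Rightarrow$ (b). The set $G:=\{(y,z)\in X\times Y:z-g(y)\in S\}$ is closed and convex, since $g$ is continuous and $S$-convex. Also, $(y,0)\in G$ if and only if $y\in D$. Lemma 3.1 with $\varepsilon=1/n$ gives $v\in X$ and $\lambda\in Y^*$ such that $\|v-l\|\le\varepsilon$ and
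$$\langle v,y-x_0\rangle\le(\lambda g)(y)+\lambda(s)+\varepsilon\qquad(y\in X,\ s\in S). \tag{3.3}$$
Taking $y=x_0$ shows that $\lambda$ is bounded below on the cone $S$. Hence $\lambda\in S^\oplus$, and so $(\lambda g)(x_0)\le0$. Therefore (3.3) with $s=0$ gives $v\in\partial_\varepsilon(\lambda g)(x_0)$ and, at $y=x_0$, also $(\lambda g)(x_0)\ge-\varepsilon$.

(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (d). The inequality defining $v_\alpha\in\partial_{\varepsilon_\alpha}(\lambda_\alpha g)(x_0)$ says that
$$\big(v_\alpha,\ \langle v_\alpha,x_0\rangle+\varepsilon_\alpha-(\lambda_\alpha g)(x_0)\big)\in\operatorname{Epi}(\lambda_\alpha g)^*\subset E.$$
These pairs converge weakly to $(l,\langle l,x_0\rangle)$.

(d) $\Rightarrow$ (a). Fix $y\in D$. Since $(\lambda g)(y)\le0$ for all $\lambda\in S^\oplus$, the inequality $\langle v,y\rangle\le r$ holds for all $(v,r)\in E$, and hence on the weak closure of $E$. Thus $\langle l,y\rangle\le\langle l,x_0\rangle$. $\square$

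The main theorem now follows by the projection argument of [3,4,7], which we write as an equality of sets.

**Theorem 3.1** (Jeyakumar and Mohebi [7]). *In the setting of Section 2, let $x_0\in K$. The following are equivalent:*

(1) *$\{C,D\}$ has the strong CHIP at $x_0$.*

(2) *For every $x\in X$,*
$$x_0=P_K(x)\iff x_0=P_C(x-l)\ \text{ for some } l\in\widetilde M(x_0).$$

*Here $\widetilde M(x_0)$ consists exactly of the limits of $\varepsilon$-subgradients described in (b), or equivalently in (c), of Proposition 3.1.*

**Proof.** By Lemma 2.2, the points $x$ satisfying the left side of (2) form the set $x_0+(K-x_0)^\ominus$. Those satisfying the right side form the set $x_0+(C-x_0)^\ominus+\widetilde M(x_0)$. So (2) states that
$$(K-x_0)^\ominus=(C-x_0)^\ominus+\widetilde M(x_0).$$
This is (1), because $\widetilde M(x_0)=(D-x_0)^\ominus$ by Proposition 3.1. The last assertion is part of the same proposition. $\square$

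**Remark 3.1.** In [7], the equivalence of (a), (c) and (d) is stated for any Banach space $X$, with $l\in X^*$ and weak\* limits. Theorem 3.1 does not need this case, but it follows on replacing the disc by a polytope.

Given $u\ne0$ in Lemma 3.1, choose $e\in X$ with $u(e)=1$. For a finite set $F$ with $0\in F\subset\ker u$, use $B=x_0+\varepsilon e+\operatorname{conv}(F\cup-F)$. The right side of (3.2) becomes $\varepsilon v(e)-\max_{h\in F}|v(h)|$. Hence $v(e)>0$, and scaling to $v(e)=1$ gives the second inequality in (3.1) together with $|v|\le\varepsilon$ on $F$. Since $X=\mathbb Re\oplus\ker u$, these functionals converge weak\* to $u$ as $F$ increases and $\varepsilon\downarrow0$. The argument following (3.3) now gives (a) $\Rightarrow$ (c). The proofs of (c) $\Rightarrow$ (d) $\Rightarrow$ (a) are unchanged.

## 4. Limiting dual conditions without the strong CHIP

Lemma 3.1 also handles the constraint $y\in C$, if we add one coordinate to $G$. The equivalence of (1) and (3) below is [7, Theorem 4.1]. Condition (2) shows that sequences suffice without the separability assumed in [7, Remark 4.1].

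**Theorem 4.1.** *In the setting of Section 2, let $x\in X$ and $x_0\in K$. The following are equivalent:*

(1) $x_0=P_K(x)$.

(2) *For each $n\ge1$ there are $\lambda_n\in S^\oplus$, $v_n\in\partial_{1/n}(\lambda_ng)(x_0)$ and $q_n\in\partial_{1/n}\delta_C(x_0)$ with*
$$\|x-x_0-v_n-q_n\|\le1/n,\qquad|(\lambda_ng)(x_0)|\le1/n.$$

(3) *There are nets $\lambda_\alpha\in S^\oplus$, $\varepsilon_\alpha,r_\alpha\ge0$, $v_\alpha\in\partial_{\varepsilon_\alpha}(\lambda_\alpha g)(x_0)$ and $q_\alpha\in\partial_{r_\alpha}\delta_C(x_0)$ such that $v_\alpha+q_\alpha\to x-x_0$ weakly, while $\varepsilon_\alpha$, $r_\alpha$ and $(\lambda_\alpha g)(x_0)$ tend to $0$.*

**Proof.** (1) $\Rightarrow$ (2). By Lemma 2.2, $u:=x-x_0\in(K-x_0)^\ominus$. Apply Lemma 3.1 with $\varepsilon=1/n$, $Z=Y\times X$ and the closed convex set
$$G:=\{(y,z,w)\in X\times Y\times X:\ z-g(y)\in S,\ y-w\in C\},$$
for which $W=K$. Write the resulting functional on $Z$ as $(z,w)\mapsto\lambda(z)+\langle q,w\rangle$, and the resulting vector in $X$ as $v+q$. Then $\|v+q-u\|\le\varepsilon$. At the points $(y,g(y)+s,y-c)\in G$, the second inequality in (3.1) reads
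$$\langle v,y-x_0\rangle+\langle q,c-x_0\rangle\le(\lambda g)(y)+\lambda(s)+\varepsilon\qquad(y\in X,\ s\in S,\ c\in C).$$
For $c=x_0$ this is (3.3), which gives $\lambda\in S^\oplus$, $v\in\partial_\varepsilon(\lambda g)(x_0)$ and $|(\lambda g)(x_0)|\le\varepsilon$ as before. For $y=x_0$ and $s=-g(x_0)$ it says that $q\in\partial_\varepsilon\delta_C(x_0)$.

(2) $\Rightarrow$ (3) is immediate.

(3) $\Rightarrow$ (1). For $y\in K$, adding the two subgradient inequalities and using $(\lambda_\alpha g)(y)\le0$ gives
$$\langle v_\alpha+q_\alpha,y-x_0\rangle\le\varepsilon_\alpha+r_\alpha-(\lambda_\alpha g)(x_0).$$
In the limit, $\langle x-x_0,y-x_0\rangle\le0$. Hence $x_0=P_K(x)$ by Lemma 2.2. $\square$

A familiar degenerate constraint shows that exact subgradients at $x_0$ would not suffice in either theorem.

**Example 4.1.** Let $X=Y=C=\mathbb R$, $S=\mathbb R_+$ and $g(y)=y^2$. Then $K=D=\{0\}$, and $\{C,D\}$ has the strong CHIP at $0$. Let $x\ne0$. The equation $0=P_C(x-l)$ forces $l=x$. For $\lambda,\varepsilon\ge0$ we have
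$$\partial_\varepsilon\delta_C(0)=\{0\},\qquad\partial_\varepsilon(\lambda g)(0)=\{v\in\mathbb R:v^2\le4\lambda\varepsilon\}.$$
All exact subgradients at $0$ therefore vanish, and $x$ is not a limit of them. On the other hand, $v_n=x$, $q_n=0$ and $\lambda_n=nx^2/4$ satisfy both Proposition 3.1(b) and Theorem 4.1(2).
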